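# On Smooth Approximation under Convex Hessian Constraints and on Second-Order Subdifferentials of Clarke's Type in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Let $f$ be a $C^{1,1}$ function on an open subset of a separable Hilbert space and let $K$ be a bounded convex set of self-adjoint operators. We prove that $f$ can be approximated by $C^\infty$ functions whose Hessians approach $K$ in operator norm if and only if the mollifications of $f$ obey a second-order optimality rule along $K$.

In contrast to finite dimensions, it is not enough that $K$ contain the second-order subdifferentials of Clarke's type of $f$. If $aI\le f''\le bI$, it is enough to admit a correction of norm at most $b-a$ which is a multiple of the identity up to finite rank. The constant $b-a$ is sharp. We evaluate the criterion for two classes of integral functionals, and we show that Richberg's smoothing theorem for plurisubharmonic functions fails on every ball of $\ell_2$.

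---

A generalized derivative can be used in perturbation arguments only as far as it is stable under approximation. Zolezzi [21] studied this question for Clarke's generalized gradient. Ovcharova and Gwinner [16] took it up for the second-order subdifferentials of Georgiev and Zlateva [11]. They applied Moreau-Yosida regularization to the functions $\langle f'(\cdot),h\rangle$, one direction $h$ at a time, and obtained a weak\* inclusion in the limit. For perturbations of $f$ itself they assumed convergence of these functions in the Lipschitz seminorm.

This raises the question whether $f$ can be regularized so that the Hessians stay near its second-order subdifferential, as for Warga's derivative containers [20]. In $\mathbb R^n$ convolution does this, because it preserves every closed convex constraint on the Hessian. In Hilbert space convolution gives only Gateaux smoothness and the Lasry-Lions method [13] stops at $C^{1,1}$. Approximation by functions with uniformly continuous Hessians is impossible in general [15]. Moulis [14] approximated the Hessians of $C^3$ functions. Smoothing that preserves convexity or nearly preserves the Lipschitz constant is treated in [9] and [1], and [18] describes the present state of the first-order theory. We know of no result for general convex constraints on the Hessian.

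In Section 3 we solve this problem for all $C^{1,1}$ functions and all bounded convex constraints in a separable Hilbert space (Theorem 3.1). The necessary and sufficient condition is a form of the second-order fuzzy sum rule, stated with limiting subhessians in the spirit of Ioffe and Penot [12]. Deville and El Haddad [8] proved such a rule in finite dimensions and gave counterexamples in Hilbert space. Our theorem says that the failure of this kind of rule is the only obstruction to constrained smoothing.

In Section 4 we measure the obstruction. If $f''$ is bounded, the second-order subdifferential can be followed in norm up to an explicit correction which is scalar modulo operators of finite rank. No correction is needed if one regularizes only the derivative, as in [16], by vector fields that need not be gradients.

In Section 5 we show that the correction cannot be omitted for any functional $\int_0^1\varphi(u(t))\,dt$ on $L_2$ with $\varphi'$ Lipschitz and not affine. For sums of a 2-homogeneous function on $\ell_2$ the criterion becomes a finite-dimensional condition. It is close to one studied by Barbet, Daniilidis and Soravia [2], who showed that a generalized Hessian in the plane need not contain the Hessian of a touching minorant. Section 6 contains the counterexample to Richberg's theorem [17].

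## 1. Notation and definitions

Throughout, $H$ is a separable infinite-dimensional real Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_n)$, and $G\subset H$ is open. We write $\xi_n=\langle x,e_n\rangle$. The orthogonal projection onto the span of $e_1,\dots,e_n$ is $P_n$, and $Q_n=I-P_n$. Open balls are denoted by $B(x,r)$, and $\mathbb B_r=B(0,r)$. *Smooth* means $C^\infty$ in the Fréchet sense.

Let $\mathcal S$ be the space of bounded self-adjoint operators and $\mathcal S_0$ the subspace of compact ones. We put $A[h]=\langle Ah,h\rangle$ and write $A\sim B$ if $A-B\in\mathcal S_0$. Distances between operators refer to the operator norm, and
$$K_\varepsilon=\{A\in\mathcal S:\operatorname{dist}(A,K)<\varepsilon\}.$$
On bounded sets, weak\* convergence is convergence of all matrix entries.

The class $C^{1,1}(G)$ consists of the functions with locally Lipschitz gradient $f'$. Let $G(f)$ be the set where $f'$ has a Gateaux derivative $f''(x)\in\mathcal S$. Its complement is Aronszajn null ([4], Theorem 6.42). Thus it is covered by Borel sets $N_n$ such that $N_n$ is null on every line parallel to $e_n$. For open $V$ put
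$$\partial^2f[V]=\overline{co}^*\{f''(y):y\in V\cap G(f)\},\qquad \partial^2f(x)=\bigcap_{r>0}\partial^2f[B(x,r)].$$
The last set is the second-order subdifferential of [11]. It determines the set $\partial_c^2f(x)$ used in [16].

We use an infinite convolution of the type found in [10]. Let $\tau_1,\tau_2,\dots$ be independent random variables with the same smooth even density $\vartheta$, supported in $[-1,1]$. The vector $Z=\sum 2^{-n}\tau_ne_n$ ranges over a compact subset of $\mathbb B_1$. For $\sigma>0$ the *mollification* of $f\in C^{1,1}(G)$ is
$$f_\sigma(x)=\mathbb E f(x+\sigma Z),\qquad x\in G_\sigma=\{x:\operatorname{dist}(x,H\setminus G)>\sigma\}.$$
It is of class $C^{1,1}$ and tends to $f$ locally uniformly as $\sigma\to0$. It is $C^2$, or smooth, if $f$ is. By Fubini's theorem $x+\sigma Z\in G(f)$ almost surely. Hence the Gateaux derivative $f_\sigma''$ exists everywhere, and
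$$f_\sigma''(x)=\mathbb E f''(x+\sigma Z),\qquad f_\sigma''(x)e_n=\frac1\sigma\int f'(x+\sigma z)\,d\pi_n(z).\tag{1}$$
Here the signed measure $\pi_n$ is obtained from the law of $Z$ by replacing the density of $\tau_n$ with $-2^n\vartheta'$. It has mass $0$ and $\int z\,d\pi_n=e_n$.

By (1), $x\mapsto f_\sigma''(x)P_n$ is norm continuous, so $f_\sigma''$ is weak\* continuous. Also $f_\sigma''(x)\to f''(x)$ weak\* for $x\in G(f)$. Placing both derivatives on the densities gives
$$\|P_nf_\sigma''(x)P_n\|\le C(n,\sigma)\sup_{B(x,\sigma)}|f|.\tag{2}$$

**Definition 1.1.** Let $w$ be $C^{1,1}$ near $x$. An operator $B\in\mathcal S$ is a *subhessian* of $w$ at $x$ if
$$w(x+h)\ge w(x)+\langle w'(x),h\rangle+\tfrac12B[h]-o(|h|^2).$$
For bounded $K\subset\mathcal S$, let $D_K^-w(x)$ be the set of weak\* limits of sequences $B_k$, where $B_k$ is a subhessian of $w$ at $x_k$, $x_k\to x$ and $\operatorname{dist}(B_k,K)\to0$. *Superhessians* and $D_K^+w(x)$ are defined with the opposite inequality.

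**Definition 1.2.** Let $K\subset\mathcal S$ be nonempty, bounded and convex. A function $f\in C^{1,1}(G)$ is *$K$-smoothable* if for every continuous $\varepsilon:G\to(0,\infty)$ there is a smooth $g$ on $G$ with
$$|g(x)-f(x)|+|g'(x)-f'(x)|+\operatorname{dist}(g''(x),K)<\varepsilon(x),\qquad x\in G.$$

We need the Borwein-Preiss principle in the following form ([6], Chapter 1, Theorem 4.2).

(BP) *Let $v:H\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and let $v(x)<\inf v+\kappa\rho^2$ with $\kappa,\rho>0$. Then there are $y,z\in H$ such that $|y-x|<2\rho$, $v(y)\le v(x)$, and $y$ minimizes $v+\kappa|\cdot-z|^2$.*

## 2. Some properties of three regularizations

**Partitions of unity.** Suppose a ball in $G$ is given about each point of $G$. Select countably many of them, $V_i$, whose concentric halves cover $G$. Take smooth radial functions $0\le\chi_i\le1$, supported in $V_i$ and equal to $1$ on the half ball. Then $\psi_i=\chi_i\prod_{j<i}(1-\chi_j)$ is a locally finite partition of unity, and each $\psi_i$ has bounded first and second derivatives. For $g_i\in C^2(V_i)$, $g=\sum\psi_ig_i$ and $f\in C^1(G)$ we have
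$$g''=\sum\psi_ig_i''+\sum\big((g_i-f)\psi_i''+\psi_i'\otimes(g_i'-f')+(g_i'-f')\otimes\psi_i'\big).\tag{3}$$

**Lemma 2.1.** *Let $f\in C^{1,1}(G)$, let $K$ be nonempty, bounded and convex, and let $p\in\{2,\infty\}$. Suppose that for every $\eta>0$ each point has a neighbourhood on which $f$ is a uniform limit of $C^p$ functions with Hessians in $K_\eta$. Then Definition 1.2 is satisfied with $g\in C^p(G)$.*

**Proof.** If $v'$ is $\Lambda$-Lipschitz on $B(x,2t)$, then $|v'(x)|\le 2t^{-1}\sup|v|+\Lambda t/2$. So on smaller balls the gradients of the approximants also converge uniformly.

About each $z\in G$ choose such a ball for $\eta=\varepsilon(z)/4$, so small that $\varepsilon>\varepsilon(z)/2$ on it. Use approximants $g_i$ on these balls in (3). By convexity the first sum is within $\varepsilon(x)/2$ of $K$. Take $g_i$ so close to $f$ that its contributions to $g-f$, to $g'-f'$ and to the second sum total less than $2^{-i-1}\varepsilon(x)$. □

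**Regularized maxima.** For smooth $g_1,\dots,g_N$ and $\delta_i>0$ put $g=\mathbb E\max_i(g_i+\delta_i\tau_i)$. The function $t\mapsto\mathbb E\max_i(t_i+\delta_i\tau_i)$ is smooth and convex, and its partial derivatives are nonnegative with sum $1$. Therefore $g$ is smooth, $\max g_i\le g\le\max(g_i+\delta_i)$, and
$$g''(x)\in\operatorname{co}\{g_i''(x)\}+\{\text{nonnegative operators of finite rank}\}.\tag{4}$$
The same holds for a countable family, provided that near each point a fixed finite subfamily realizes the supremum for all values of the $\tau_i$.

**Moreau-Yosida approximations.** For $\lambda>0$ put
$$T_\lambda v(x)=\inf_y\Big\{v(y)+\frac{|x-y|^2}{2\lambda}\Big\},\qquad T_{-\lambda}v=-T_\lambda(-v).$$
These operators are monotone and increase neither uniform distances nor Lipschitz constants. Moreover $T_{-2\lambda}=T_{-\lambda}T_{-\lambda}$. We use three standard facts. They follow from convex biconjugation, the inverse function theorem and the resolvent identity (compare [5], [13]).

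(M1) If $v'$ is $\Lambda$-Lipschitz on $H$ and $\lambda\Lambda<1$, then $T_{\pm\lambda}v$ have Lipschitz gradients and $T_\lambda T_{-\lambda}v=T_{-\lambda}T_\lambda v=v$.

(M2) If $v$ is smooth on $H$, $v''\ge-\Lambda I$ and $\lambda\Lambda<1$, then $T_\lambda v$ is smooth and $(T_\lambda v)''(x)=B(I+\lambda B)^{-1}$. Here $B=v''(y)$ and $y$ is the minimizer in the definition of $T_\lambda v(x)$.

(M3) If $|\lambda|\,\|B\|\le\frac12$, then $\|B(I+\lambda B)^{-1}-B\|\le2|\lambda|\,\|B\|^2$. Wherever it is defined, the map $B\mapsto B(I+\lambda B)^{-1}$ respects the relation $\sim$.

Finally, a continuous function $U$ has a Lipschitz gradient if $\frac\Lambda2|\cdot|^2\pm U$ are both convex [5], [13].

## 3. A criterion for smooth approximation

**Theorem 3.1.** *Let $G$ be an open subset of the separable Hilbert space $H$, let $f\in C^{1,1}(G)$, and let $K\subset\mathcal S$ be nonempty, bounded and convex. The following are equivalent.*

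*(a) $f$ is $K$-smoothable.*

*(b) For every $\eta>0$, each point has a neighbourhood on which $f$ is a uniform limit of $C^2$ functions with Hessians in $K_\eta$.*

*(c) For every $\sigma>0$, every $x\in G_\sigma$ and every $w$ of class $C^{1,1}$ near $x$,*
$$w-f_\sigma\text{ has a local minimum at }x\ \Longrightarrow\ f_\sigma''(x)\in D_K^-w(x),$$
$$w-f_\sigma\text{ has a local maximum at }x\ \Longrightarrow\ f_\sigma''(x)\in D_K^+w(x).$$

The substance is (c)$\Rightarrow$(a). Modulo compact operators, each half of (c) gives approximants whose Hessians miss $K$ by a multiple of the identity of one sign (Lemma 3.4). We make the two errors cancel while keeping the Hessians bounded (Lemmas 3.5 and 3.6). The remaining compact error is removed by averaging. We begin with the lemma that gives necessity.

**Lemma 3.2.** *Let $v,w$ be $C^{1,1}$ near $x$, and let $w-v$ have a local minimum at $x$.*

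*(i) Suppose $g_k\le v$ are $C^2$ on a fixed neighbourhood of $x$ and $g_k(x)\to v(x)$. Then there are $x_k\to x$ and $\kappa_k\to0$ such that $g_k''(x_k)-2\kappa_kI$ is a subhessian of $w$ at $x_k$ for large $k$.*

*(ii) Suppose that, near $x$, $v$ satisfies (b) and $v''$ exists everywhere and is weak\* continuous. Then $v''(x)\in D_K^-w(x)$.*

**Proof.** (i) On a small closed ball, $x$ minimizes $w-g_k$ up to the error $v(x)-g_k(x)$. Choose $\kappa_k\to0$ with $\kappa_k^3>v(x)-g_k(x)$. Apply (BP) on this ball with $\kappa=\rho=\kappa_k$.

(ii) Lemma 2.1 gives $C^2$ functions $h_j\to v$, uniformly on a ball about $x$, with Hessians in $K_{1/j}$. By (2) we can choose $j=j(k)\ge k$ so that the mollification $g_k=(h_j)_{1/k}$ satisfies
$$\|P_k(g_k''-v_{1/k}'')P_k\|\le1/k.$$
Then $\operatorname{dist}(g_k'',K)\le1/k$ and $g_k\to v$ uniformly near $x$. After subtracting constants tending to $0$ we may apply (i). By (1) and weak\* continuity, $v_{1/k}''(x_k)\to v''(x)$ weak\*. Hence $g_k''(x_k)$ has the same limit. □

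Let $\mathcal N$ be the convex cone of nonnegative operators in $\mathbb RI+\mathcal S_0$. The next lemma replaces Dini's theorem. Locally finite suprema are a familiar device in the smoothing of norms, see [9].

**Lemma 3.3.** *Let $\mathcal O\subset\mathcal S$ be convex, with $\mathcal O+\mathcal N\subset\mathcal O$ and $B\ge-\Lambda I$ for $B\in\mathcal O$, where $\Lambda>0$. Let $U:H\to\mathbb R$ be continuous, with $U-\frac\Lambda2|\cdot|^2$ concave. Suppose $U$ is a pointwise supremum of smooth functions with Hessians in $\mathcal O$. Then for every $\eta>0$ there is a smooth $g$ with $g''\in\mathcal O$ and*
$$U(x)\le g(x)\le U(x)+\eta(1+|x|),\qquad x\in H.$$

**Proof.** Put $\delta_k=2^{-k}$ and $r_k(x)=(|Q_kx|^2+\delta_k^2)^{1/2}$ for $k\ge1$. Then $r_k$ is smooth and $1$-Lipschitz, $r_k''\in\mathcal N$, and $r_k\to0$ pointwise.

By compactness and (4) there is a smooth $u_k\le U$ with $u_k''\in\mathcal O$ and $U-u_k\le\delta_k^2$ on $\{x\in P_kH:|x|\le k\}$. The function $d=U-u_k$ is nonnegative and satisfies
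$$d(y+z)+d(y-z)\le2d(y)+2\Lambda|z|^2.$$
Taking $y=P_kx$ and $z=Q_kx$ we get
$$U(x)-u_k(x)\le2(1+\Lambda)\,r_k(x)^2\qquad(|x|\le k).\tag{5}$$

Define $g=\mathbb E\sup_k\big(u_k+\eta r_k+\frac\eta2\delta_k\tau_k\big)$. The $k$-th term lies between $u_k+\frac\eta2r_k$ and $U+\eta r_k+\frac\eta2\delta_k$. This gives the upper bound for $g$.

Fix $x_0$. Since (5) is quadratic in $r_k$, there are $j$ and $\gamma>0$ with $u_j+\frac\eta2r_j>U+\gamma$ near $x_0$. On a smaller neighbourhood all terms with large $k$ are below $U+\gamma$. So the supremum is locally finite, $g\ge U$, and (4) gives $g''\in\mathcal O$. □

In Lemmas 3.4 and 3.6 we fix $L\ge1$ and $\varepsilon\in(0,1)$ and make the following assumptions.

(H1) $K$ is convex, $0\in K$, and $\|A\|\le L$ for $A\in K$.

(H2) $v:\mathbb B_4\to\mathbb R$ has an $L$-Lipschitz gradient, $v(0)=0$ and $v'(0)=0$.

(H3) If $w$ is $C^{1,1}$ near $x\in\mathbb B_4$ and $w-v$ has a local minimum at $x$, then $D_K^-w(x)\ne\emptyset$. If it has a local maximum there, then $D_K^+w(x)\ne\emptyset$.

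The letter $C$ denotes constants that depend only on $L$ and $\varepsilon$.

**Lemma 3.4.** *On $\mathbb B_1$ the function $v$ is a uniform limit of smooth functions $u$ with*
$$\|u''\|\le C,\qquad u''\in K_{2\varepsilon}+[0,C]\,I+\mathcal S_0.$$

**Proof.** We use Perron's method in its viscosity form [7].

*Step 1: an obstacle.* Let $\chi$ be a fixed smooth radial cutoff, equal to $1$ on $\mathbb B_3$ and supported in $\mathbb B_4$. Let $\beta$ be a fixed smooth convex function on $\mathbb R$ with $\beta=0$ on $(-\infty,1]$ and $\beta'=1$ on $[4,\infty)$. Put
$$\phi=\chi v+M\beta(|\cdot|^2),$$
where $M=M(L)\ge1$ is so large that $\phi$ is locally convex on $\{|x|>2\}$. Then $\phi=v$ on $\mathbb B_1$, the function $\phi-M|\cdot|^2$ is bounded, and $\phi'$ is $\Lambda$-Lipschitz for some $\Lambda=\Lambda(L)\ge L+1$.

If $w$ is $C^{1,1}$ and $w-\phi$ has a local minimum at any $x\in H$, then $D_K^-w(x)\ne\emptyset$. For $|x|<3$, apply (H3) to $w-M\beta(|\cdot|^2)$, whose subhessians are subhessians of $w$. For $|x|\ge3$, the operator $0\in K$ is a subhessian of $w$ at $x$.

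*Step 2: the envelope.* Let $\mathcal O=K_\varepsilon+\mathcal N$. Let $\mathcal F$ be the family of smooth $g\le\phi$ on $H$ with $g''\in\mathcal O$, and put $U=\sup\mathcal F$. For large $c$ we have $M|\cdot|^2-c\in\mathcal F$, so $\phi-U$ is bounded. Also $g_0=(M-1)|\cdot|^2-c-1$ belongs to $\mathcal F$, and $g_0\le\phi-1-|\cdot|^2$.

The function $U+\frac\Lambda2|\cdot|^2$ is convex and locally bounded, hence continuous. We now average translates, as Bedford and Taylor do in [3]. For $g_1,g_2\in\mathcal F$ and $h\in H$,
$$\tfrac12\big(g_1(\cdot+h)+g_2(\cdot-h)\big)-\tfrac\Lambda2|h|^2\in\mathcal F.$$
Thus $U-\frac\Lambda2|\cdot|^2$ is concave, and $U\in C^{1,1}(H)$.

If $g$ is given by Lemma 3.3 and $\eta<\frac12$, then $(1-2\eta)g+2\eta g_0\in\mathcal F$. So $U$ is a limit of members of $\mathcal F$, uniformly on bounded sets.

*Step 3: $U=\phi$.* Suppose not, and put $\kappa=\varepsilon/8$. By (BP) there is a function $w=U+\kappa|\cdot-z|^2$ such that $w-\phi$ attains its minimum at a point where $U<\phi$. By Step 1, $w$ has a subhessian $B\in K_{\varepsilon/4}$ at a point $y$ with $U(y)<\phi(y)$.

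Let $q$ be the quadratic polynomial with $q(y)=U(y)$, $q'(y)=U'(y)$ and $q''=B-6\kappa I\in K_\varepsilon$. For small $\rho$ and $\gamma=\kappa\rho^2/4$ we have
$$q\le U-\kappa|\cdot-y|^2,\qquad U+2\gamma\le\phi\qquad\text{on }B(y,2\rho).$$
Choose $g\in\mathcal F$ with $g\ge U-\gamma$ on this ball, and replace it there by
$$\mathbb E\max(g+\gamma\tau_1,\ q+\gamma+\gamma\tau_2).$$
Nothing changes where $|x-y|\ge\rho$, because $q+2\gamma\le g-\gamma$ there. On the ball the new function is at most $U+2\gamma\le\phi$, so it belongs to $\mathcal F$ by (4). Its value at $y$ is at least $U(y)+\gamma$, a contradiction.

*Step 4: bounding the Hessians.* Fix $\lambda>0$ with $\lambda\Lambda\le\frac12$ and $2\lambda(L+1)^2<\varepsilon$. The function $W=T_{-\lambda}\phi$ has a Lipschitz gradient. By Step 3 it is the supremum of the functions $g(\cdot+z)-|z|^2/2\lambda$, with $g\in\mathcal F$ and $z\in H$. Lemma 3.3 gives a smooth $g$ with $g''\in\mathcal O$ and $W\le g\le W+\eta(1+|\cdot|)$.

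Put $u=T_\lambda g$. The infimum $T_\lambda W(x)=\phi(x)$ is attained at $x-\lambda\phi'(x)$. Hence
$$\phi(x)\le u(x)\le\phi(x)+\eta\big(1+|x-\lambda\phi'(x)|\big),$$
and $u\to v$ uniformly on $\mathbb B_1$ as $\eta\to0$.

By (M2), $u$ is smooth and $u''=B(I+\lambda B)^{-1}$ with $B\in\mathcal O$. Thus $\|u''\|\le1/\lambda$. Write $B\sim A+cI$ with $A\in K_\varepsilon$ and $c\ge0$, and put $t=(1+\lambda c)^{-1}$. Then
$$u''\sim tc\,I+t^2A(I+\lambda tA)^{-1}.$$
Here $0\le tc\le1/\lambda$, and $t^2A\in K_\varepsilon$ because $0\in K$. By (M3) the last term lies in $K_{2\varepsilon}$. □

**Lemma 3.5.** *Let $M,\ell>0$ and let $c^\pm:H\to[0,M]$ be smooth. There is a smooth $s:H\to[0,1]$ such that*
$$\ell s''\sim\big((1-s)c^+-sc^-\big)I\quad\text{on }H.\tag{6}$$
*Moreover, if $y_k\to y$ weakly and $|y_k-y|\to d$, then $\limsup\ell|s(y_k)-s(y)|\le Md^2$.*

**Proof.** Take a smooth $\omega$ on $\mathbb R$ with $\omega(t)=t^2/2$ near $0$ and $0\le\omega(t)\le\min(t^2/2,\ell/2M)$. Define
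$$p_n^\pm(x)=\ell^{-1}c^\pm(P_nx)\,\omega(\xi_n),\qquad s_0=0,\qquad s_n=s_{n-1}+(1-s_{n-1})p_n^+-s_{n-1}p_n^-.$$
Then $0\le s_n\le1$ and $\ell|s_n-s_{n-1}|\le M\xi_n^2$. So $s=\lim s_n$ exists. Since $s(P_nx)=s_n(x)$,
$$\ell|s(x)-s(P_nx)|\le M|Q_nx|^2.\tag{7}$$
In the situation of the last assertion, $P_ny_k\to P_ny$ and $|Q_ny_k|^2\to|Q_ny|^2+d^2$. That assertion follows from (7) on letting first $k$ and then $n$ tend to infinity.

For smoothness write $s=\Phi(p^+,p^-)$, where
$$\Phi=\sum_np_n^+\Pi_n,\qquad\Pi_n=\prod_{j>n}(1-p_j^+-p_j^-).$$
On complex $\ell_1\times\ell_1$, the function $\Phi$ is a pointwise limit of polynomials that are uniformly bounded on bounded sets. Hence it is analytic.

The map $x\mapsto(\omega(\xi_n))_n\in\ell_1$ is locally the sum of a continuous quadratic map and a smooth map of finitely many coordinates. The maps $x\mapsto(c^\pm(P_nx))_n\in\ell_\infty$ are smooth by Taylor's formula, since each derivative of $c^\pm$ is bounded near the compact set $\{x_0\}\cup\{P_nx_0:n\ge1\}$. So $p^\pm:H\to\ell_1$ and $s$ are smooth.

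Fix $x$ and let $h$ be a unit vector in $Q_NH$. The derivatives of $p_n^\pm$ in the direction $h$ vanish for $n\le N$. For $N$ large and $n>N$ we have $\ell p_n^\pm=c^\pm(P_n\,\cdot)\,\xi_n^2/2$ near $x$. In the product rule, the terms that retain a factor $\xi_n$ have $\ell_1$ norm $O(|Q_Nx|)$. Hence, as $N\to\infty$ and uniformly in $h$,
$$(p^\pm)'(x)h\to0,\qquad \ell\,(p^\pm)''(x)[h]-c^\pm(x)\big(\langle h,e_n\rangle^2\big)_n\to0\qquad\text{in }\ell_1.$$
Moreover, as $n\to\infty$,
$$\partial\Phi/\partial p_n^+=(1-s_{n-1})\Pi_n\to1-s,\qquad\partial\Phi/\partial p_n^-=-s_{n-1}\Pi_n\to-s.$$
By the chain rule, the difference $E$ of the two sides of (6) satisfies $\|Q_NEQ_N\|\to0$. Therefore $E$ is compact. □

**Lemma 3.6.** *On $\mathbb B_{0.1}$ the function $v$ is a uniform limit of smooth functions $g$ with $\|g''\|\le C$ and $g''\in K_{7\varepsilon}+\mathcal S_0$.*

**Proof.** We insert our constructions between the factors of $T_\nu T_{-2\nu}T_\nu$, the symmetric regularization of Bernard [5].

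Let $\chi$ be a fixed smooth radial cutoff, equal to $1$ on $\mathbb B_{0.5}$ and supported in $\mathbb B_{0.75}$. Put $F=\chi v$. Apply Lemma 3.4 to $(v,K)$ and to $(-v,-K)$, and multiply the approximants by $\chi$. This gives $M=M(L,\varepsilon)\ge L+6$ such that $F$ and $F'$ are $M$-Lipschitz and, for every $\delta\in(0,1)$, there are smooth $\hat u^\pm$ on $H$ with
$$|\hat u^\pm-F|\le\delta,\qquad\|(\hat u^\pm)''\|\le M/2,$$
$$(\hat u^\pm)''\in K_{2\varepsilon}\mp[0,M]I+\mathcal S_0\quad\text{on }\mathbb B_{0.5}.$$

Suppose a function is within $1$ of an $M$-Lipschitz function and $0<|\lambda|\le2\nu$. Then an extremal point $y$ in the definition of its transform $T_\lambda$ at $x$ satisfies $|x-y|^2\le4\nu(M|x-y|+2)$. Fix $\nu=\nu(L,\varepsilon)$ so small that this forces $|x-y|<0.05$, and that $100\nu M^2\le\varepsilon$. Below, $\delta$ is arbitrarily small.

*Step 1: cancelling the scalar errors.* Put $u^\pm=T_\nu\hat u^\pm$. By (M2) and (M3), these functions are smooth, $|u^\pm-T_\nu F|\le\delta$ and $\|(u^\pm)''\|\le M$. On $\mathbb B_{0.45}$ their Hessians lie in $K_{3\varepsilon}\mp[0,M]I+\mathcal S_0$. The set $K_{3\varepsilon}+\mathcal S_0$ is open and convex. So a partition of unity gives smooth $c^\pm:H\to[0,M]$ with
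$$(u^\pm)''\pm c^\pm I\in K_{3\varepsilon}+\mathcal S_0\quad\text{on }\mathbb B_{0.4}.$$
Take $s$ from Lemma 3.5 with $\ell=\sqrt\delta$ and put
$$u=(1-s)u^++su^-+\ell s.$$
Then $u$ is bounded and $|u-T_\nu F|\le2\sqrt\delta$. Products of first derivatives have finite rank, so (6) gives
$$u''\sim(1-s)\big((u^+)''+c^+I\big)+s\big((u^-)''-c^-I\big)+(u^--u^+)s''.$$
Modulo $\mathcal S_0$ the last term is a scalar of modulus at most $2M\sqrt\delta$. Thus $u''\in K_{4\varepsilon}+\mathcal S_0$ on $\mathbb B_{0.4}$, and $\operatorname{dist}(u'',\mathcal S_0)\le3M$ on $H$.

Let $y_k\to y$ weakly with $|y_k-y|\to d$. Taylor's formula gives $\limsup|u^\pm(y_k)-u^\pm(y)|\le Md^2/2$. Together with Lemma 3.5 and $|u^+-u^-|\le\ell$ this yields
$$\limsup u(y_k)\le u(y)+3Md^2.\tag{8}$$
The compact part of $u''$ is not yet bounded. The remaining steps repair this.

*Step 2: local smoothing of $U=T_{-\mu}u$, where $\mu=2\nu$.* The function $U$ is bounded and semiconvex, hence continuous. Let $Y(x)$ be the set of maximizers of $u(y)-|x-y|^2/2\mu$.

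Suppose $x_k\to x_0$ and $u(y_k)-|x_k-y_k|^2/2\mu\to U(x_0)$. Along a subsequence, $y_k\to y$ weakly and $|y_k-y|\to d$. By (8),
$$U(x_0)\le u(y)-\frac{|x_0-y|^2}{2\mu}-\Big(\frac1{2\mu}-3M\Big)d^2.$$
So $d=0$ and $y\in Y(x_0)$. Therefore $Y$ is upper semicontinuous with nonempty compact values.

Let $y_0\in Y(x_0)$. Choose $n$ such that $B(y)=Q_nu''(y)Q_n$ has norm at most $4M$ near $y_0$. The system
$$P_ny=a,\qquad Q_n\big(y-\mu u'(y)-x\big)=0\tag{9}$$
holds at $(y,a,x)=(y_0,P_ny_0,x_0)$, and $4M\mu\le\frac12$. The implicit function theorem gives an open neighbourhood $N$ of $y_0$, a compact ball $D\subset P_nH$ containing $P_nN$, and a smooth solution $y(a,x)$ for $a\in D$ and $x$ near $x_0$. It accounts for every solution in $N$, and its values can be kept as close to $y_0$ as we wish. Put
$$g_a(x)=u(y(a,x))-\frac{|x-y(a,x)|^2}{2\mu}\le U(x).$$
If the neighbourhoods are small, $g_a(x)$ is Lipschitz in $a$, uniformly in $x$. By (9), with $y=y(a,x)$ and $B=B(y)$,
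$$g_a'=\frac{y-x}\mu,\qquad g_a''=-\frac1\mu P_n+B(I-\mu B)^{-1}\ge-\frac1\mu I.$$
Since $B\sim u''(y)$, (M3) gives $g_a''\in K_{5\varepsilon}+\mathcal S_0$ if $x_0\in\mathbb B_{0.3}$.

Finitely many of the sets $N$ cover $Y(x_0)$, and hence $Y(x)$ for $x$ near $x_0$. A point $y\in Y(x)\cap N$ solves (9) with $a=P_ny$, so $g_a(x)=U(x)$ for this $a$. Now take finite nets in the balls $D$ and use (4). On a ball of radius less than $0.1$ about $x_0$, the function $U$ is then a uniform limit of smooth functions with Hessians $\ge-I/\mu$. These Hessians lie in $K_{5\varepsilon}+\mathcal S_0$ if $x_0\in\mathbb B_{0.3}$.

*Step 3: patching by maxima, following Richberg [17].* Let $V_i$ and $\psi_i$ be associated with these balls as in Section 2. Choose $0<\eta_i\le\delta$ with $\eta_i\|\psi_i''\|\le\varepsilon$, and put $\delta_i=2^{-i-2}\eta_i$. By Step 2 there are approximants $g_i$ on $V_i$ with $U-2\delta_i\le g_i\le U-\delta_i$. Put
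$$\tilde g(x)=\mathbb E\sup_{i:\,x\in V_i}\big(g_i(x)+\eta_i\psi_i(x)+\delta_i\tau_i\big).$$
A term with $\psi_i(x)=0$ is at most $U(x)$. Some index has $\psi_i(x)\ge2^{-i}$, and its term exceeds $U(x)$. So near any point $x_0$ only the finitely many $i$ with $x_0\in\operatorname{supp}\psi_i$ matter. Thus $\tilde g$ is smooth and $U\le\tilde g\le U+\delta$. By (4),
$$\tilde g''\ge-\Big(\frac1{2\nu}+\varepsilon\Big)I\ge-\frac3{4\nu}I\ \text{ on }H,\qquad\tilde g''\in K_{6\varepsilon}+\mathcal S_0\ \text{ on }\mathbb B_{0.2}.$$

Finally put $g=T_\nu\tilde g$. By (M1) we have $T_\nu T_{-2\nu}T_\nu F=F$, so $|g-F|\le3\sqrt\delta$. By (M2) and (M3), $g$ is smooth, $\|g''\|\le3/\nu$, and $g''\in K_{7\varepsilon}+\mathcal S_0$ on $\mathbb B_{0.1}$. □

**Proof of Theorem 3.1.** Clearly (a) implies (b). Assume (b). Mollifying the global approximants given by Lemma 2.1 shows that $f_\sigma$ satisfies (b) on $G_\sigma$. Lemma 3.2(ii), applied to $(f_\sigma,K)$ and to $(-f_\sigma,-K)$, gives (c).

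Assume (c). Fix $\sigma>0$ and $\varepsilon\in(0,1)$, and choose $L\ge1$ with $\|A\|\le L/2$ on $K$. Taking $w=f_\sigma$ in (c) shows that $\|f_\sigma''\|\le L/2$. Put $\hat K=K_{19\varepsilon}$.

*Step 1: there is $C_1=C_1(L,\varepsilon)$ such that, for every $m$, the function $f_\sigma$ is $(\hat K+\mathcal C_m)$-smoothable, where*
$$\mathcal C_m=\{E\in\mathcal S_0:\ P_mEP_m=0,\ \|E\|\le C_1\}.$$

Fix $x_0\in G_\sigma$ and put $A_0=f_\sigma''(x_0)$. Choose $r$ such that $\|P_m(f_\sigma''-A_0)P_m\|<\varepsilon$ on $B(x_0,4r)\subset G_\sigma$. Put
$$K'=\{A\in K:\|P_m(A-A_0)P_m\|<\varepsilon\}.$$
A sequence in $K$ that converges weak\* to $f_\sigma''(x)$, with $x$ in this ball, lies eventually in $K'$. So $K'\ne\emptyset$, and the implications in (c) hold on the ball with $K'$ in place of $K$. For any $A_1\in K'$, the set $K'-A_1$ and the function
$$v(x)=r^{-2}\big(f_\sigma(x_0+rx)-f_\sigma(x_0)-r\langle f_\sigma'(x_0),x\rangle\big)-\tfrac12A_1[x]$$
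satisfy (H1)–(H3). By Lemma 3.6, on $B(x_0,r/10)$ the function $f_\sigma$ is a uniform limit of smooth $g_j$ with $\|g_j''\|\le C$ and $g_j''\in K'_{7\varepsilon}+\mathcal S_0$.

Consider the mollifications $g=(g_j)_\rho$ on $B(x_0,r/20)$, with $\rho$ small and $j$ large depending on $\rho$. They approximate $f_\sigma$ uniformly, and $\|g''\|\le C$. By (2) we have $\|P_m(g''-A_0)P_m\|<2\varepsilon$. By convexity, at each point
$$g''=A+R+E,\qquad A\in K',\quad\|R\|<8\varepsilon,\quad E\in\mathcal S_0.$$
Hence $\|P_mEP_m\|<11\varepsilon$. Moving $P_mEP_m$ into $R$ gives $g''\in\hat K+\mathcal C_m$, with $C_1=C+L+19$. Lemma 2.1 completes Step 1.

*Step 2: for all $N,m\ge1$ the function $Nf_\sigma$ is $(N\hat K+\mathcal E_{N,m})$-smoothable, where*
$$\mathcal E_{N,m}=\{X+X^*:\ X=Q_mX,\ \|X\|\le C_1\sqrt N\}.$$

For $E\in\mathcal C_m$ put $X_E=Q_mE(P_m+\frac12Q_m)$. This operator is compact, $\|X_E\|\le C_1$ and $E=X_E+X_E^*$. So the case $N=1$ follows from Step 1.

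Suppose the claim holds for $N$ and all $m$. Given $m$ and $\delta,\eta>0$, take a smooth $u$ on $G_\sigma$ with $|u-f_\sigma|<\delta$ and $\operatorname{dist}(u'',\hat K+\mathcal C_m)<\eta$. Fix $x_0$. Since $P_nX_E\to X_E$ in norm, there are $A\in\hat K$, $E\in\mathcal C_m$ and $n\ge m$ such that
$$\|u''-A-X_0-X_0^*\|<\eta\ \text{ near }x_0,\qquad X_0=P_nX_E.$$
Apply the induction hypothesis with this $n$ in place of $m$. If $X=Q_nX$ and $\|X\|\le C_1\sqrt N$, then $X_0$ and $X$ have orthogonal ranges in $Q_mH$. Thus
$$\|X_0+X\|^2\le C_1^2(N+1).$$
So near $x_0$ the function $u+Nf_\sigma$ is a uniform limit of smooth functions with Hessians within $2\eta$ of $(N+1)\hat K+\mathcal E_{N+1,m}$.

This holds near every $x_0$. Lemma 2.1 gives a smooth function on $G_\sigma$ within $2\delta$ of $(N+1)f_\sigma$, with Hessians within $3\eta$ of that set. As $\delta$ and $\eta$ are arbitrary, a second use of Lemma 2.1 completes the induction.

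Now divide by $N$, chosen so that $2C_1/\sqrt N\le\varepsilon$. We find that $f_\sigma$ is $K_{20\varepsilon}$-smoothable. Since $\varepsilon$ is arbitrary and $f_\sigma\to f$ locally uniformly, Lemma 2.1 gives (a). □

## 4. Recovery of the second-order subdifferential

Put $\mathcal T_m=\operatorname{co}\{\pm Q_n:n\ge m\}$. Each element of $\mathcal T_m$ has norm at most $1$, vanishes on $P_mH$, and differs from a multiple of $I$ by an operator of finite rank.

**Theorem 4.1.** *Let $f\in C^{1,1}(G)$ satisfy $aI\le f''\le bI$ on $G(f)$. For every $\varepsilon>0$ and every $m$ there is a smooth $g$ on $G$ with $|g-f|+|g'-f'|<\varepsilon$ and*
$$\operatorname{dist}\big(g''(x),\ \partial^2f[B(x,\varepsilon)]+(b-a)\mathcal T_m\big)<\varepsilon,\qquad x\in G.\tag{10}$$

**Proof.** Let $V\subset G$ be a ball and $K=\partial^2f[V]+(b-a)\mathcal T_m$. We verify (c) on $V$. Let $x\in V_\sigma$. By (1), $f_\sigma''(x)\in\partial^2f[V]$. For fixed $n$, as $y\to x$,
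$$f_\sigma''(y)-f_\sigma''(x)=Q_n\big(f_\sigma''(y)-f_\sigma''(x)\big)Q_n+o(1)\ge-(b-a)Q_n-o(1)I.$$
By Taylor's formula, $f_\sigma''(x)-(b-a)Q_n$ is a subhessian of $f_\sigma$ at $x$. It is then a subhessian of every $w$ such that $w-f_\sigma$ has a local minimum at $x$. For $n\ge m$ these operators lie in $K$, and they converge weak\* to $f_\sigma''(x)$. Maxima are treated in the same way.

By Theorem 3.1, $f$ is $K$-smoothable on $V$. Now use (3) with balls $V_i$ of diameter less than $\varepsilon$, noting that $x\in V_i$ implies $V_i\subset B(x,\varepsilon)$. □

The correction disappears in the weak\* limit. In this setting one therefore has an equality for the whole subdifferential, along smooth approximations of $f$ itself, where Theorem 3.1 of [16] gives a directional inclusion.

**Corollary 4.2.** *Let $g_k$ be given by Theorem 4.1 with $\varepsilon=1/k$ and $m=k$. Then for every $x\in G$,*
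$$\overline{co}^*\Big\{\omega^*\text{-}\limsup_{y\to x,\ k\to\infty}g_k''(y)\Big\}=\partial^2f(x),$$
*where the upper limit is the set of weak\* cluster points of sequences $g_k''(y_k)$ with $y_k\to x$.*

**Proof.** Any sequence $D_k\in\mathcal T_k$ tends weak\* to $0$. So (10) gives the inclusion $\subset$.

Let $\zeta$ be a weak\* continuous linear functional with $\zeta<\gamma$ on the left-hand side. By weak\* compactness, $\zeta(g_k'')\le\gamma$ on some ball $V$ about $x$ for all large $k$. Mollifying and using (2) gives $\zeta(f_\sigma'')\le\gamma$ on $V_\sigma$. Letting $\sigma\to0$ gives $\zeta(f'')\le\gamma$ on $V\cap G(f)$. Thus $\zeta\le\gamma$ on $\partial^2f(x)$, and separation gives the other inclusion. □

The correction in (10) is caused by the requirement that the approximating field be a gradient.

**Theorem 4.3.** *Let $f\in C^{1,1}(G)$ and $\varepsilon>0$. There is a smooth map $F:G\to H$ with $|F-f'|<\varepsilon$ and $\operatorname{dist}\big(F'(x),\partial^2f[B(x,\varepsilon)]\big)<\varepsilon$ for all $x\in G$.*

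**Proof.** For maps $F_i$ approximating a map $\Phi$, the identity
$$\Big(\sum\psi_iF_i\Big)'=\sum\psi_iF_i'+\sum(F_i-\Phi)\otimes\psi_i'$$
replaces (3) and gives the first-order version of Lemma 2.1. Let $V$ be a small ball on which $f'$ is $L$-Lipschitz, and put $K=\partial^2f[V]$. It suffices to approximate $\Phi=f_\sigma'$ uniformly on $V_\sigma$ by smooth maps with derivatives arbitrarily near $K$.

We use the cutoff of Moulis [14]. Let $\theta:\mathbb R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $|\theta'|\le2$. Put
$$\Psi(x)=P_mx+\sum_{n>m}\theta\big(|Q_{n-1}x|/\rho\big)\,\xi_ne_n.$$
The sum is locally finite. The squares $\xi_n^2$ with $|Q_{n-1}x|\le2\rho$ have sum at most $4\rho^2$. Hence $|\Psi(x)-x|\le2\rho$ and $\|\Psi'\|\le5$. Also $\Psi'P_m=P_m$.

Fix $x_0\in V_\sigma$ and put $A_0=\Phi'(x_0)\in K$. The map $\Phi$ is smooth on each $P_nH\cap V_\sigma$. So
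$$U(x)=\Phi(\Psi(x))+A_0(x-\Psi(x))$$
is smooth near $x_0$ and tends uniformly to $\Phi$ there as $\rho\to0$. The operator $U'-A_0=(\Phi'(\Psi)-A_0)\Psi'$ has finite rank and norm at most $10L$. Its restriction to $P_mH$ is arbitrarily small if $|x-x_0|$ and $\rho$ are small.

This is Step 1 of the proof of Theorem 3.1, with $K$ in place of $\hat K$ and with $\mathcal C_m=\{E\text{ compact}:E=EQ_m,\ \|E\|\le10L\}$. Step 2 now applies with
$$\mathcal E_{N,m}=\{X:\ X=XQ_m,\ \|X\|\le10L\sqrt N\},\qquad X_0=EP_n,$$
because $X_0^*$ and $X^*$ have orthogonal ranges when $X=XQ_n$. Division by $N$ finishes the proof. □

## 5. Second-order subdifferentials of integral functionals

Let $\varphi:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient, and put
$$R(y,z)=\varphi(y+z)-\varphi(y)-\langle\varphi'(y),z\rangle.$$
First let $H=L_2(0,1;\mathbb R^d)$ and $f(u)=\int_0^1\varphi(u(t))\,dt$. Each $f''(u)$ commutes with multiplication by characteristic functions. So $\partial^2f[H]$ is a bounded convex set of *multiplication operators*, given by matrix functions $\alpha(t)$.

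It is classical that $f$ is $C^2$ only for quadratic $\varphi$. The next theorem shows that this rigidity persists under approximation.

**Theorem 5.1.** *(i) Suppose $f$ is $K$-smoothable on some ball, where $K$ is a bounded convex set of multiplication operators. Then $\varphi$ is a polynomial of degree at most two.*

*(ii) For any $a<b$, the factor $b-a$ in Theorem 4.1 cannot be replaced by a smaller number.*

**Proof.** Let $B$ be a superhessian of $f$ at $u$, and let $\|B-\alpha\|\le\gamma$ for a multiplication operator $\alpha$. Test with $h=z1_S$, where the interval $S$ shrinks to a Lebesgue point. This gives, for each $z\in\mathbb R^d$,
$$R(u(t),z)\le\tfrac12\alpha(t)[z]+\tfrac\gamma2|z|^2\quad\text{a.e.}\tag{11}$$

(i) Averaging over translations by small constant functions preserves (b) on a smaller ball and replaces $\varphi$ by a convolution. Limits of polynomials of degree at most two are again of this kind. So we may assume $\varphi\in C^2$. Then $f''(u)$ is multiplication by $\varphi''(u(t))$ and is weak\* continuous in $u$.

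Fix $u$ in the ball. Lemma 3.2(ii), applied to $v=w=-f$, gives superhessians $B_k$ of $f$ at points $u_k\to u$. It also gives $\alpha_k\in K$ with $\|B_k-\alpha_k\|\to0$ and $\alpha_k\to\varphi''(u)$ weak\*. Integrate (11) over an arbitrary measurable set and pass to the limit. We obtain
$$R(u(t),z)\le\tfrac12\varphi''(u(t))[z]\quad\text{a.e.}$$
Subhessians give the opposite inequality. So for almost every $t$ equality holds for all rational $z$, and hence for all $z$. This proves (i).

(ii) Take $d=1$ and a basis with $e_1=1$. Choose $\varphi\in C^2$ with $a\le\varphi''\le b$, $\varphi''(0)=a$ and $\varphi''=b$ outside $[-1,1]$. Suppose (10) could always be achieved with a factor $\gamma\ge0$. Then $f$ satisfies (b) with $K=\partial^2f[H]+\gamma\mathcal T_1$.

As above we get superhessians $B_k=\alpha_k+\gamma D_k+o(1)$ at points $u_k\to0$, with $D_k\in\mathcal T_1$ and $B_k\to aI$ weak\*. Since $D_ke_1=0$, we have $\int_0^1\alpha_k\to a$. Integrating (11) gives $R(0,z)\le\frac12(a+\gamma)z^2$. Letting $z\to\infty$ yields $b\le a+\gamma$. □

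**Remark.** Through the isometry $y\mapsto\dot y$, Theorem 5.1 applies to the functional $\int_0^1\varphi(\dot y)\,dt$ of the calculus of variations on $\{y\in W^{1,2}:y(0)=0\}$.

For the counting measure both answers occur among nonquadratic integrands. Let $H=\ell_2(\mathbb R^d)$, let $\varphi$ be in addition positively homogeneous of degree two, and put $f(x)=\sum_n\varphi(x(n))$.

Let $B$ be a subhessian of $f$ at any point $x$, with diagonal $d\times d$ blocks $B_n$. Given $\eta>0$ and $z\in\mathbb R^d$, there is $t>0$ such that $R(x(n),tz)\ge\frac{t^2}2B_n[z]-\eta t^2$ for all $n$. Since $x(n)\to0$ and $R(0,tz)=t^2\varphi(z)$, we obtain
$$\limsup_{n\to\infty}\tfrac12B_n[z]\le\varphi(z).\tag{12}$$

**Theorem 5.2.** *Let $K_0$ be a compact convex set of symmetric matrices containing $\partial^2\varphi(0)$. Let $K$ be the set of block diagonal operators with all blocks in $K_0$. Then $f$ is $K$-smoothable on $H$, or equivalently on some ball, if and only if there are $A^\pm\in K_0$ with*
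$$\tfrac12A^-[z]\le\varphi(z)\le\tfrac12A^+[z],\qquad z\in\mathbb R^d.\tag{13}$$

**Proof.** Suppose $f$ is $K$-smoothable on a ball. Lemma 3.2(i) with $v=w=f$ gives subhessians of $f$ arbitrarily near $K$. By (12) and the compactness of $K_0$ we obtain $A^-$. The matrix $A^+$ is found in the same way.

Conversely, assume (13) and use the standard basis. Then $f_\sigma(x)=\sum\varphi_n(x(n))$, where $\varphi_n(z)=\mathbb E\varphi(z+\sigma Z(n))$ is smooth. By homogeneity every Hessian of $\varphi$ lies in $\partial^2\varphi(0)$, so $\varphi_n''\in K_0$. The smooth functions
$$g_k(x)=\sum_{n\le k}\varphi_n(x(n))+\tfrac12\sum_{n>k}\mathbb E\,A^-[x(n)+\sigma Z(n)]$$
satisfy $g_k\le f_\sigma$ and $g_k''\in K$, and they converge pointwise to $f_\sigma$. Moreover $g_k''(x_k)\to f_\sigma''(x)$ weak\* whenever $x_k\to x$. Lemma 3.2(i) gives the first implication in (c), and $A^+$ gives the second. Apply Theorem 3.1. □

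For $K_0=\partial^2\varphi(0)$, condition (13) always holds when $d=1$. It fails for the function on $\mathbb R^2$ constructed next.

## 6. Plurisubharmonic functions

Richberg's theorem [17] states that a continuous strongly plurisubharmonic function on a domain in $\mathbb C^n$ is a uniform limit of smooth plurisubharmonic functions. In $\ell_2$, Wang and Zhang [19] constructed smooth plurisubharmonic exhaustion functions of pseudoconvex domains. Approximation of a given function is a different matter. The following result needs only (BP) and (12).

**Theorem 6.1.** *On complex $\ell_2$ there is a real function $f$ with Lipschitz gradient such that $f-\frac18|\cdot|^2$ is plurisubharmonic and*
$$\sup_{B(x_0,r)}|f-g|\ge\frac{r^2}{32}$$
*for every ball $B(x_0,r)$ and every plurisubharmonic function $g$ of Fréchet class $C^2$ on it.*

**Proof.** Let $p_0$ be the $\frac{2\pi}3$-periodic function equal to $\cos(2\theta-\frac{2\pi}3)$ on $[0,\frac{2\pi}3]$. Then $p_0(0)=-\frac12$. The derivative $p_0'$ jumps by $2\sqrt3$ at the multiples of $\frac{2\pi}3$, so $p_0''+4p_0\ge0$ as a distribution.

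Mollify $p_0$ slightly and add $\frac18$. This gives a smooth $\frac{2\pi}3$-periodic function $p$ with $p(0)<-\frac14$ and $p''+4p\ge\frac12$. Put
$$\varphi(\rho e^{i\theta})=\rho^2p(\theta),\qquad f(x)=\sum_n\varphi(x(n)).$$
The gradient of $\varphi$ is Lipschitz and $\Delta\varphi=p''+4p\ge\frac12$. So $f'$ is Lipschitz and $f-\frac18|\cdot|^2$ is plurisubharmonic.

Suppose $g$ violates the inequality. After subtracting a constant, $g\le f$ on the ball and $f(x_0)-g(x_0)<r_1^2/16$ for some $r_1<r$. Apply (BP) to $f-g$ on the closed ball of radius $r_1$, with $\kappa=\frac14$ and $\rho=r_1/2$. We find an interior point $y$ at which $B=g''(y)-\frac12I$ is a subhessian of $f$.

Since $g$ is plurisubharmonic, the $2\times2$ diagonal blocks of $B$ satisfy $\operatorname{tr}B_n\ge-1$. The mean of $\frac12B_n[z]$ over the three cube roots of unity is therefore $\frac14\operatorname{tr}B_n\ge-\frac14$. At each of these roots $\varphi(z)=p(0)<-\frac14$. This contradicts (12). □
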